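# Evolutionary Dynamics beyond the Limit Cycle: Chaos and Cooperation in Snowdrift Games with Asymmetric Biological Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A delay in the replicator-mutator equation of a two-player-two-strategy game may be social or biological, and it may act on the cooperators, on the defectors, or equally on both. Limit cycles are known to occur in this family of six models. We ask whether anything more complicated does. Under social delay, bounded solutions obey a Poincaré–Bendixson alternative, provided the undelayed vector field is not identically zero. Under symmetric biological delay with positive payoffs, a globally attracting interior fixed point remains so for every delay if the replication fidelity is at least $1/4$, and this constant is sharp. In contrast, we prove without computer assistance that asymmetric biological delay produces chaos, in the sense of symbolic dynamics and positive topological entropy. This happens in an open set of Snowdrift games with large temptation $T$, for delays near $3.5\,T$ and zero or sufficiently weak mutation. Along the chaotic solutions the cooperators form about 30% of the population on average, although their equilibrium share is only about $1/T$.

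**Keywords:** Evolutionary Game Theory, Replicator Dynamics, Delay Differential Equation, Chaos

## I. Introduction

Two-strategy games are the standard testing ground for ideas about the evolution of cooperation, partly because their dynamics is so transparent. The replicator equation [1] is then a flow on an interval, and every population approaches a fixed point. To find chaos, one usually adds strategies [2] or makes the generations discrete [3,4].

A delay enlarges the phase space without doing either. Outdated information can destabilize a mixed evolutionarily stable state [5]. Alboszta and Miękisz [6] distinguished this social delay from biological delay, in which offspring arrive some time after the game is played, and showed that the latter preserves stability in their model. Hopf bifurcations under social delay were analyzed in Ref. [7]. Mittal, Mukhopadhyay, and Chakraborty [8] combined both kinds of delay with two kinds of mutation, allowed the delay to act on one strategy alone, and located the resulting limit cycles.

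Later work has examined how strategy-dependent delays move the fixed points [9]. Chaos has been reported in delayed game models with mutation feedback [10] or with a variable population size [11]. To our knowledge, it has not been proved to occur in any continuous-time two-strategy replicator equation with a constant payoff matrix.

For scalar equations with one constant delay, monotone feedback excludes chaos [12]. The classical analytic proofs of chaos use feedback functions designed for the purpose [13,14], and the recent proof for the Mackey–Glass equation [15] relies on interval arithmetic. In a matrix game the nonlinearity is a given cubic polynomial, so it cannot be designed.

Here we ask which of the six delay models of Ref. [8] can be chaotic. For Snowdrift games with positive payoffs and fidelity at least $1/4$, the answer is exactly the two asymmetric biological models. The main step is to show that, for large temptation, the population behaves like a queue that orders its own future work. This reduction is in the spirit of the large parameter method [16], and we complete it with a version of the method of covering relations [17].

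Sec. II introduces the models and treats social and symmetric biological delay. Sec. III presents the queue and the chaos theorem, and Sec. IV concludes. The appendices prove the chaos theorem.

## II. Delayed Replicator-Mutator Equation

Let $x$ be the fraction of cooperators. For the payoff matrix $\begin{bmatrix}a&b\\ c&d\end{bmatrix}$, the fitnesses are $f_1(x)=ax+b(1-x)$ and $f_2(x)=cx+d(1-x)$. The Snowdrift (SD) games are those with $c>a$ and $b>d$. Let $q\in[0,1]$ be the probability of accurate replication, let $\mu\ge0$ be the rate of additive mutation, and write $x_\tau=x(t-\tau)$. The social and biological models of Ref. [8] are, respectively,

$$\dot x=(q-x)\,x\,f_1(x_{\tau_1})+(1-q-x)(1-x)f_2(x_{\tau_2})+\mu(1-2x),\tag{1}$$

$$\dot x=(q-x)\,x_{\tau_1}f_1(x_{\tau_1})+(1-q-x)(1-x_{\tau_2})f_2(x_{\tau_2})+\mu(1-2x).\tag{2}$$

The pair $(\tau_1,\tau_2)$ is $(\tau,\tau)$, $(0,\tau)$, or $(\tau,0)$. At $\tau=0$ all six models reduce to $\dot x=\Gamma(x)$, with $\Gamma$ a polynomial of degree at most three. Entropy will mean the topological entropy of the time-one map on a compact invariant set of continuous histories.

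### A. Social Delay

We use the theorem of Mallet-Paret and Sell [12, Theorem 2.1]. Let $f$ be $C^1$, with a nowhere vanishing derivative in its second argument. Then every bounded solution of $\dot x=f(x,x_\tau)$ obeys the *Poincaré–Bendixson alternative*: either its $\omega$-limit set is one periodic orbit, or every entire orbit in that set has $\alpha$- and $\omega$-limit sets consisting of fixed points.

The feedback in Eq. (1) can vanish and change sign, so this theorem does not apply directly. Its conclusion nevertheless holds.

**Theorem 1.** *Consider Eq. (1) with any of the three delay pairs, and with any payoffs and mutation parameters such that $\Gamma\not\equiv0$. Every bounded solution obeys the Poincaré–Bendixson alternative, and every compact invariant set has zero entropy.*

*Proof.* Since the fitnesses are affine, Eq. (1) has the form
$$\dot x=\Gamma(x)+\Delta(x)(x_\tau-x)$$
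with $\Delta$ a polynomial. We may assume $\Delta\not\equiv0$. Let $z$ be a zero of $\Delta$. We claim that a bounded solution either converges to $z$ or eventually keeps a positive distance from it.

If $\Gamma(z)\neq0$, then $\dot x$ has a fixed sign and is bounded away from zero whenever $x$ is near $z$. The solution therefore crosses a neighbourhood of $z$ at most once, in finite time.

Suppose instead that $z$ is a zero of $\Gamma$ of multiplicity $m$, and put $y=x-z$. Then $\dot y=O(|y|)$. Hence $y$ vanishes either for all $t\ge0$ or for none, and $|y(t')|=O(|y(t)|)$ for $0\le t-\tau\le t'\le t$. If $\dot y=O(|y|^j)$ for all large $t$, it follows that $y_\tau-y=O(|y|^j)$, and so
$$\dot y=\Gamma(x)+O(|y|^{j+1}).$$
Induction from $j=1$ to $j=m$ gives $\dot x=\Gamma(x)[1+O(|y|)]$ for large $t$ and small $y$. Thus, near $z$, the solution either converges to $z$ or leaves and cannot return. This proves the claim.

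A nonconvergent bounded solution therefore ends up in a compact interval on which $\Delta\ne0$. We modify $\Delta$ outside that interval and apply Ref. [12].

In particular, every recurrent history is stationary or periodic. By Poincaré recurrence, each ergodic measure is carried by a fixed point or a periodic orbit. The variational principle gives zero entropy. ∎

### B. Symmetric Biological Delay

In the examples of Ref. [8], symmetric biological delay produces limit cycles only at low $q$. There is a universal threshold behind this observation.

**Theorem 2.** *Let $a,b,c,d>0$, $\mu\ge0$, and $q\ge1/4$. Suppose that $x^*\in(0,1)$ attracts all of $(0,1)$ when $\tau=0$. Then, for Eq. (2) with any delay $(\tau,\tau)$, it attracts every history with values in $(0,1)$. For each $q<1/4$ this statement fails for some game.*

*Proof.* Put $\zeta=x_\tau/(1-x_\tau)$ and
$$P(\zeta)=q(a\zeta^2+b\zeta)+(1-q)(c\zeta+d)+\mu(1+\zeta)^2.$$
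Define $Q$ in the same way, with $q$ and $1-q$ interchanged. Then
$$\dot x=\frac{P+Q}{(1+\zeta)^2}\,[H(x_\tau)-x],\qquad H=\frac{P}{P+Q},\tag{3}$$
and the prefactor is at least $\min\{a,b,c,d\}$.

Let $P_i$ and $Q_i$ be the coefficients of $\zeta^i$. Direct expansion gives
$$Q^2\Big(\frac{\zeta P}{Q}\Big)'=P_0Q_0+2P_1Q_0\zeta+(P_1Q_1+3P_2Q_0-P_0Q_2)\zeta^2+2P_2Q_1\zeta^3+P_2Q_2\zeta^4 .$$
Set $X=\sqrt{P_2Q_0}$ and $Y=\sqrt{P_0Q_2}$. The first and last terms sum to at least $2XY\zeta^2$, so the whole expression exceeds $(3X-Y)(X+Y)\zeta^2$. For $q\ge1/4$ we have $P_0\le3Q_0$ and $Q_2\le3P_2$, and hence $Y\le3X$. Thus $\zeta P/Q$ is strictly increasing.

In the coordinate $\xi=\ln\zeta$, the map $H$ becomes $\tilde H=\ln(P/Q)$. We have just shown that $\tilde H(\xi)+\xi$ is strictly increasing. By hypothesis, $\tilde H(\xi)-\xi$ has the sign of $\xi^*-\xi$. Together these give
$$|\tilde H(\xi)-\xi^*|<|\xi-\xi^*|\qquad(\xi\ne\xi^*).$$

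By Eq. (3), $x(t)$ is a weighted average of $x(t_0)$ and the values of $H(x_\tau)$ on $[t_0,t]$, and the weight of $x(t_0)$ tends to zero. Hence each interval $|\xi-\xi^*|\le\rho$ is invariant. Moreover, the upper limit $\rho$ of $|\xi-\xi^*|$ along a solution satisfies $\rho\le\max_{|\xi-\xi^*|\le\rho}|\tilde H(\xi)-\xi^*|$. This forces $\rho=0$.

For $q<1/4$, take $a=d=1$, $0<b=c<1-4q$, and $\mu=0$. Then
$$P-\zeta Q=(1-\zeta)\big[(1-q)(1+\zeta+\zeta^2)+(b-q)\zeta\big],$$
so $x^*=1/2$ attracts $(0,1)$ without delay. However, $H'(1/2)=(4q-2)/(1+b)<-1$. The linearization is $\dot y=-\alpha y_\tau-\alpha' y$ with $\alpha>\alpha'>0$, which is unstable for large $\tau$ [8]. ∎

Comparison of a delay equation with an interval map is a classical device [18]. The new ingredient here is the inequality that gives $1/4$.

The hypothesis is easy to check. The coefficients of $P-\zeta Q$, in increasing degree, are
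$$P_0,\qquad q(b-d)+(1-q)c+\mu,\qquad q(a-c)-(1-q)b-\mu,\qquad -Q_2 .$$
By Descartes' rule of signs, the hypothesis holds for every SD game with positive payoffs. When some mutation is present, it also holds for every Prisoner's Dilemma and Harmony game with positive payoffs.

## III. Asymmetric Biological Delay

We now delay only the defectors. Take the SD game $(a,b,c,d)=(1,1,T,0)$ with $T>1$, at first without mutation. Eq. (2) becomes
$$\dot x=x\,(1-x-F),\qquad F(t)=T\,h(t-\tau),\qquad h=x(1-x).\tag{4}$$
Its interior fixed point is $1/T$. Throughout this section,
$$K=\frac{\pi^2}{6},\qquad U=K-1,\qquad \tau=\theta T,\qquad 2K<\theta<K+2.\tag{5}$$
Numerically, $\theta$ lies between about $3.29$ and $3.64$.

### A. Large Temptation and the Queue

With $v=(1-x)/x$ and $w=\ln v$, Eq. (4) reads
$$\dot v=(F-1)v+F,\qquad \dot w=F-1+Fe^{-w}.\tag{6}$$
When the defectors dominate, $w$ behaves like the workload of a server that receives work at rate $F$ and clears it at rate one. We call such periods *busy*, and periods with $x\approx1$ *idle*. The input $F$ is appreciable only one delay after the population was mixed. A short mixed episode therefore orders a *job*, whose size in units of $T$ is $\int h\,dt$.

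When a busy period ends without input, $v$ is a multiple of $e^{-t}$, and $\int h\,dt=1$.

When a job reaches a nearly empty queue, only its leading edge $F=e^t$ matters for the transition. The corresponding solutions of Eq. (6) are
$$V_\beta(t)=\frac{(1+\beta)e^{r}-1-r}{r},\qquad r=e^t,\quad\beta\ge0.\tag{7}$$
For $\beta=0$, $x$ falls from 1 to 0. For $\beta>0$, it rises from 0 and returns to 0. Along these solutions $h=\dot x+rx$. Hence $\int h\,dt$ equals $M(0)-1=U$ for $\beta=0$ and $M(\beta)$ for $\beta>0$, where
$$M(\beta)=\int_0^\infty\frac{r\,dr}{(1+\beta)e^r-1}=\sum_{n\ge1}\frac{1}{n^2(1+\beta)^n}.\tag{8}$$
The function $M$ decreases continuously and strictly from $K$ to $0$.

In the slow time $t/T$, this leads to the following rules, which are proved in Appendix A.

1. The load decreases at unit speed while it is positive, and each arriving job adds its size to the load.
2. The **end** of a busy period orders a job of size $1$.
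3. The **start** of a busy period orders a job of size $U$.
4. A **graze**, in which a job arrives just as the load runs out, orders a job of size $k=M(\beta)\in(0,K)$.

Each job arrives a time $\theta$ after it is ordered. The last rule is the source of sensitivity. A shift of order $1/T$ in slow time changes $k$ by an amount of order one, and $k$ in turn decides the timing of later events.

### B. Two Cycles of the Queue

A *stage* runs from one graze to the next. It begins at time $0$ with the arrival of a job of size $1$, and the job $k$ ordered by that graze arrives at time $\theta$. We use the four stages in the table. The jobs served in each busy period are shown in parentheses. The value $k_X$ makes the closing job of stage $X$ arrive exactly when the last busy period runs out.

| Stage $X$ | Busy periods | Closing job arrives at | $k_X$ |
|---|---|---|---|
| A | $[0,2K]$ $(1,U,1,U)$; $[\theta,\theta+k]$ $(k)$; $[\theta+2K,\theta+3K]$ $(1,U)$ | $2\theta+k$ | $3K-\theta$ |
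| B | $[0,1]$ $(1)$; $[\theta-K,\theta-1]$ $(U)$; $[\theta,\theta+k]$ $(k)$ | $\theta+1$ | $1$ |
| C | those of B; then $[\theta+1,\theta+2K+1]$ $(1,U,1,U)$ | $2\theta+k$ | $2K+1-\theta$ |
| D | $[0,K]$ $(1,U)$; $[\theta,\theta+k]$ $(k)$; $[\theta+K,\theta+K+1]$ $(1)$; $[2\theta,2\theta+U]$ $(U)$; $[2\theta+k,2\theta+k+K]$ $(1,U)$ | $2\theta+K+1$ | $1$ |

Each closing job has size $1$. It is ordered by the end of the second busy period in A, the first in B, and the third in C and D. With time measured from the closing graze, the jobs left outstanding are as follows.

- A leaves $U$ at $\theta-K$, as B and C require.
- C leaves $U$ at $\theta-2K$, as D requires.
- B leaves $U,1,U$ at $\theta-K-1,\ \theta-2,\ \theta-1$.
- D leaves $U,1,U$ at $\theta-K-1,\ \theta-2,\ \theta-K$.

In the last two cases the three jobs join the busy period opened by the closing job, because
$$0<\theta-K-1<1,\qquad\theta-2<K,\qquad\theta-1<K+1.$$
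This is what A requires. The same inequalities justify the last busy period of C. The final job $U$ arrives at $2\theta\in(\theta+2K,\theta+2K+1)$ in A, and at $2\theta+K\in(2\theta+1,2\theta+2)$ in D. We also have $0<k_A<K$, $0<k_C<1$, and $0<\theta-2K<1$. These inequalities, and the disjointness of the listed periods, follow from Eq. (5) and $1<K<2$.

There are thus two cycles, **1** = AB and **2** = ACD, which can follow each other in any order. Their durations and idle times are found by adding the entries below.

| | A | B | C | D |
|---|---|---|---|---|
| Duration | $\theta+3K$ | $\theta+1$ | $\theta+2K+1$ | $2\theta+K+1$ |
| Idle time | $2\theta-3K$ | $\theta-K$ | $2\theta-3K$ | $2\theta-2K$ |

Cycle $\sigma\in\{1,2\}$ lasts $\sigma L$, where $L=2\theta+3K+1$, and it is idle for a time $\sigma(3\theta-4K)$. Let $\chi_\sigma$ be the indicator function of its idle periods on $[0,\sigma L]$.

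### C. Chaos and Cooperation

Every sequence of cycles is followed by a true solution.

**Theorem 3.** *Fix $\theta\in(2K,K+2)$ and $\varepsilon>0$. For every sufficiently large $T$, there is a neighbourhood of $(a,b,c,d,q,\mu)=(1,1,T,0,1,0)$ in which Eq. (2), with delay $(0,\theta T)$, has a compact invariant set $\mathcal A$ of histories with values in $(0,1)$ and the following properties.*

*(a) For every $(\sigma_j)\in\{1,2\}^{\mathbb Z}$, there are an entire solution in $\mathcal A$ and times $t_j$, with $t_0=0$, such that*
$$|t_{j+1}-t_j-\sigma_jLT|\le\varepsilon T,\qquad |x(t_j+Tu)-\chi_{\sigma_j}(u)|\le\varepsilon .$$
*The second estimate holds for all $u\in[0,\sigma_jL]$ at distance at least $\varepsilon$ from the endpoints of the listed busy periods. If the sequence is periodic, the solution can be chosen periodic.*

*(b) The set $\mathcal A$ contains infinitely many periodic orbits, and its entropy is at least*
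$$\frac{1}{(L+\varepsilon)T}\,\ln\frac{1+\sqrt5}{2}.$$

*(c) For the solutions in (a), every limit point of $t^{-1}\int_0^tx\,dt'$ as $t\to\infty$ lies within $\varepsilon$ of*
$$\bar x=\frac{3\theta-4K}{2\theta+3K+1}.$$

The proof is in Appendices B and C. At $\theta=3.5$ we get $\bar x\approx0.30$. The neighbourhood contains SD games with strictly positive payoffs, with or without either kind of mutation. The relabelling $x\mapsto1-x$, $(a,b,c,d)\mapsto(d,c,b,a)$ preserves the SD class and gives chaos for the delay $(\tau,0)$ as well.

## IV. Discussion and Conclusion

One and the same SD game, with positive payoffs and weak mutation, can respond to a long delay in three different ways. If the delay is social, its recurrent motions are stationary or periodic. If the delay is biological and shared by both types, every mixed population converges to the fixed point. If the defectors alone bear a biological delay, there are chaotic solutions.

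Along these solutions the level of cooperation does not vanish as the temptation grows. Defectors reproduce mainly by meeting cooperators, so their own success cuts off the supply of their future offspring. The cooperators then take over for intervals comparable to the delay.

We have not shown that the chaotic set attracts typical histories. The threshold for $T$ is not explicit, and the admissible mutation strength depends on $T$. We also leave open whether symmetric biological delay can produce chaos when $q<1/4$, or in Stag Hunt games with several interior fixed points.

## References

[1] P. D. Taylor and L. B. Jonker, Math. Biosci. **40**, 145 (1978).

[2] B. Skyrms, J. Logic Lang. Inf. **1**, 111 (1992).

[3] D. Vilone, A. Robledo, and A. Sánchez, Phys. Rev. Lett. **107**, 038101 (2011).

[4] A. Mukhopadhyay, S. Chakraborty, and S. Chakraborty, J. Phys. Complex. **2**, 035005 (2021).

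[5] Y. Tao and Z. Wang, J. Theor. Biol. **187**, 111 (1997).

[6] J. Alboszta and J. Miękisz, J. Theor. Biol. **231**, 175 (2004).

[7] E. Wesson, R. Rand, and D. Rand, Int. J. Bifurc. Chaos **26**, 1650006 (2016).

[8] S. Mittal, A. Mukhopadhyay, and S. Chakraborty, Phys. Rev. E **101**, 042410 (2020); arXiv:2102.10103.

[9] J. Miękisz and M. Bodnar, arXiv:2102.03823.

[10] *Stability, period and chaos of the evolutionary game strategy induced by time-delay and mutation feedback*, Chaos Solitons Fractals (2024).

[11] K. Argasinski, R. Rudnicki, and R. Szczelina, arXiv:2601.02552.

[12] J. Mallet-Paret and G. R. Sell, J. Differ. Equ. **125**, 441 (1996).

[13] U. an der Heiden and H.-O. Walther, J. Differ. Equ. **47**, 273 (1983).

[14] B. Lani-Wayda, Trans. Am. Math. Soc. **351**, 901 (1999).

[15] O. Hénot, J.-P. Lessard, and J. D. Mireles James, arXiv:2612.30419.

[16] S. A. Kashchenko, Model. Anal. Inform. Sist. **20**(1), 52 (2013).

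[17] P. Zgliczyński and M. Gidea, J. Differ. Equ. **202**, 32 (2004).

[18] A. F. Ivanov and A. N. Sharkovsky, Dynamics Reported (N.S.) **1**, 164 (1992).

[19] J. Dugundji, Pacific J. Math. **1**, 353 (1951).

## Appendix A: Proof of the Queue Rules

Let $T\to\infty$ along a sequence, with one solution of Eq. (4) in $(0,1)$ for each $T$. Estimates are uniform over the stated ranges of $t$. The symbol $\nu$ denotes any quantity that is $O(T^{-n})$ for every $n$. At a given slow time, the solution *has load* $z>0$ if $w/T\to z$, and *is idle* if $v=\nu$.

We note that $0\le F\le T/4$ and $h=v/(1+v)^2\le e^{-|w|}$. Also, $h$ is 1-Lipschitz in $v$, and $\ln h$ is 1-Lipschitz in $w$. Hence $v=(1+o(1))V+\nu$ implies $h=(1+o(1))V/(1+V)^2+\nu$.

**Definition.** The solution has a *layer of size $m>0$ at $t_*$*, where $t_*/T$ converges, if there are constants $\gamma,\kappa>0$ and numbers $\sqrt T\le\ell=o(T)$ such that:

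- (i) $h(t_*+t)=(1+o(1))e^t+\nu$ for $-\gamma T\le t\le-\frac12\ln T$;
- (ii) $h(t_*+t)\ge\kappa e^t$ for $-\ln T\le t\le0$;
- (iii) $h(t_*+t)=\nu$ for $\ell\le t\le\gamma T$, and $\int_{-\gamma T}^{\gamma T}h(t_*+t)\,dt\to m$.

The constant $\gamma$ may be decreased freely. A layer produces in $F$ a *job of size $m$*, with arrival time $s=t_*+\tau-\ln T$. This job satisfies
$$\begin{aligned}&F(s+t)=(1+o(1))e^t+\nu&&(-\gamma T\le t\le\tfrac12\ln T),\\ &F(s+t)\ge\kappa e^t&&(0\le t\le\ln T),\\ &F(s+t)=\nu&&(2\ell\le t\le\gamma T),\end{aligned}\tag{A1}$$
and $\int_0^{2\ell}F(s+t)\,dt=(m+o(1))T$.

On an interval with positive load and $F=\nu$, Eq. (6) shows that
$$E=t+w(t)$$
is constant up to $\nu$. We call it the *run-out time*.

**Lemma.** *On a compact interval of slow time, let $F$ have finitely many jobs, with distinct slow arrival times in the interior, and let $F=\nu$ on compact subintervals containing no arrival time. Suppose the solution is initially idle or loaded.*

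*Then it follows rule 1, with a layer of size $1$ at $E$ for each end and a layer of size $U$ for each start. This remains true through any graze at which $g=E-s$ has a finite limit, and such a graze is a layer of size $\lim M(e^g)$. On compact slow intervals without layers, $x=\nu$ in busy periods and $1-x=\nu$ in idle periods.*

*Proof.* We treat the possible situations in turn.

*Positive load.* By Eq. (6), $w(t)\ge w(t_0)+\int_{t_0}^t(F-1)$. As long as the load predicted by rule 1 stays positive, this bound makes $Fe^{-w}=\nu$. The bound is then an equality up to $\nu$, which proves rule 1.

*Ends and idle periods.* With $I(t)=\int_{t_0}^tF$, variation of constants gives
$$v(t)=e^{I(t)-t}\Big[v(t_0)e^{t_0}+\int_{t_0}^tF(t')e^{t'-I(t')}dt'\Big].\tag{A2}$$
If $F=\nu$, then $v(t)=(1+\nu)v(t_0)e^{t_0-t}+\nu$. Thus an idle solution stays idle. A loaded solution satisfies $v=(1+\nu)e^{E-t}+\nu$, so it has a layer of size $1$ at $E$ and then becomes idle.

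*Starts and grazes.* Let a job of size $m$ arrive at $s=0$, and take $t_0=-\gamma T$. At a start, the first term of Eq. (A2) contributes only $\nu$ up to any fixed time, and we set $\beta=0$. At a graze, $v(t_0)e^{t_0}=(1+\nu)\beta$ with $\beta=e^g$.

Fix $N$ and put $r=e^t$. On $[t_0,N]$, Eq. (A1) gives $I=r+o(1)$, and the integral in Eq. (A2) equals
$$(1+o(1))\big[1-(1+r)e^{-r}\big]+\nu r.$$
Consequently
$$v(t)=(1+o(1))V_\beta(t)+\nu\qquad(t_0\le t\le N).\tag{A3}$$
In particular, $w(0)=O(1)$. The inequality $\dot w\ge F-1$ now yields
$$w\ge\kappa e^t-t-O(1)\ \text{ on }[0,\ln T],\qquad w\ge\kappa T/2\ \text{ on }[\ln T,2\ell].\tag{A4}$$
Since $\frac{d}{dt}\ln(1+v)=F-(1-x)$, we obtain $w(2\ell)=(m+o(1))T$. The new load is therefore $m$.

Eqs. (A3) and (A4) justify dominated convergence in $\int h\,dt$. By Eq. (8), the limit is $U$ at a start and $\lim M(e^g)$ at a graze, which gives (iii). As $t\to-\infty$, we have $V_0\sim e^t/2$, and $V_\beta\sim\beta e^{-t}$ for $\beta>0$. Hence (i) and (ii) hold with $t_*=\ln2$ at a start and $t_*=g$ at a graze. ∎

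Layers become jobs one delay later, so the lemma can be iterated over any fixed number of delay intervals.

We need three further estimates at a graze, again with $s=0$:
$$\begin{aligned}&w=\ln V_\beta+O(e^t)+\nu&&(t\le0),\\ &w=\ln V_\beta+o(1)&&(t\le N),\\ &\dot w\ge1&&(1\le t\le\ln T).\end{aligned}\tag{A5}$$
The first two hold back to any slow time after the preceding arrival. For the first, integrate $\frac{d}{dt}(t+w)=F(1+e^{-w})=O(e^t)+\nu$, and use $\ln V_\beta=g-t+O(e^t)$. The second then follows from Eq. (A3), because $V_\beta$ is bounded away from zero. The third follows from Eq. (A1).

## Appendix B: Construction of the Solutions

### 1. A set of histories

Choose $\eta>0$ so small that $k_X\pm\eta\in(0,K)$, and that changes of order $\eta$ in the data of a stage preserve its order of events before the closing graze. The sets
$$J_X=\{g:|M(e^g)-k_X|\le\eta\}$$
are compact intervals, all contained in some $(-\Omega,\Omega)$. Next choose $\delta>0$ much smaller than $\eta$ and $\varepsilon$, with $R=\ln(1/\delta)>\max\{\Omega,1\}$. The constants in $O(\delta)$ below do not depend on $\delta$.

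Histories of $w$ will be continuous functions on $[3T-\tau,3T]$. Let $W_g=\ln V_{e^g}$ on $[-\sqrt T,R]$. Continue it with slope one on $[R,\sqrt T]$, and as a constant beyond $\pm\sqrt T$. Let $\mathcal B$ be the closed, bounded, convex set of continuous functions $\psi$ with
$$\begin{gathered}-\delta\le\psi\le4T,\qquad \psi\le\delta\ \text{ on }[-\sqrt T,R],\\ |\psi|\le T^{-1/4}\ \text{ on }[-\sqrt T,-\tfrac13\ln T],\qquad|\psi(3T)-(2K-3)T|\le\delta T.\end{gathered}\tag{B1}$$
For $(g,\psi)\in\mathcal N=J_A\times\mathcal B$, we solve Eq. (4) with history $w=W_g+\psi$.

Take any sequence of such data with $T\to\infty$. Along a subsequence, the history has a single layer, at $t_*=g$, and $h=\nu$ for $|t|\ge\sqrt T$. Indeed, the third condition in Eq. (B1) gives (i), and the first two give (ii) and (iii).

The size of this layer is $\lim M(e^g)+O(\delta)$. On $[-\sqrt T,R]$, $h$ is within a factor $e^{\pm\delta}$ of its value for the profile (7). The tails beyond $R$ contribute $O(e^{-R})=O(\delta)$, because $V_\beta\ge e^t/2$.

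The load at slow time $3$ is $2K-3+O(\delta)$. The solution is therefore in the first busy period of stage A, with only the job $k$ outstanding.

We use such sequences to prove statements that hold uniformly on $\mathcal N$ for all large $T$. If one failed, a sequence of counterexamples would have a subsequence to which the lemma applies.

### 2. Stretching

Fix a cycle $\sigma$, which has $n=\sigma+1$ stages. For each stage, consider its last busy period and the busy period whose end orders its closing job. In each of these two periods, evaluate $t+w(t)$ at the fixed time that lies, in the unperturbed cycle, midway between the last arrival and the end of the period. Call the results $E$ and $E'$, respectively. For stage number $i$, define
$$s_i=E'+\tau-\ln T,\qquad G_i=E-s_i .$$
These are continuous functions on all of $\mathcal N$. Put $G_0=g$. Let $(J_0,\dots,J_n)$ be $(J_A,J_B,J_A)$ for $\sigma=1$ and $(J_A,J_C,J_D,J_A)$ for $\sigma=2$.

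Consider a sequence of data with $G_j\in J_j$ for all $j<i$. We claim that, along a subsequence, the solution follows the first $i-1$ stages with errors $O(\delta)$ in the slow event times. We also claim that
$$\lim G_i/T=\pm\big[\lim M(e^{G_{i-1}})-k_X\big]+O(\delta),\tag{B2}$$
where $X$ is the $i$th stage. The sign is negative for A and C, and positive for B and D.

The proof is by induction on $i$. By the lemma (and by Step 1 if $i=1$), stage $i$ runs with $k=\lim M(e^{G_{i-1}})+O(\delta)$. The limit of $G_i/T$ is the last run-out time minus the arrival time of the closing job, so Eq. (B2) can be read off the table. If also $G_i\in J_i$, this limit is zero. Hence $k=k_X+O(\delta)$, and the lemma carries the solution through the graze into the next stage.

Since $\delta\ll\eta$, Eq. (B2) has the following consequence for large $T$. On the set where $G_j\in J_j$ for all $j<i$, we have $G_i>\Omega$ when $G_{i-1}$ is at one endpoint of $J_{i-1}$, and $G_i<-\Omega$ when it is at the other.

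Set $\hat G_0=g$, and define $\hat G_i$ recursively. Where $\hat G_{i-1}\in J_{i-1}$, let $\hat G_i$ be $G_i$ truncated to $[-\Omega,\Omega]$. Where $\hat G_{i-1}$ lies beyond an endpoint of $J_{i-1}$, give $\hat G_i$ the constant value $\pm\Omega$ belonging to that endpoint. The final function $G^\sigma=\hat G_n$ is continuous on $\mathcal N$ and has two properties.

- For some sign $\lambda_\sigma=\pm1$, it equals $\lambda_\sigma\Omega$ on the face $g=\max J_A$ and $-\lambda_\sigma\Omega$ on the face $g=\min J_A$.
- If $G^\sigma\in J_A$, then $G^\sigma=G_n$, every $G_j$ lies in $J_j$, and the solution follows the whole cycle.

### 3. Return

Let $s^\sigma$ be $s_n$ truncated to $[(\sigma L-1)T,(\sigma L+1)T]$. Define the return history
$$\mathcal R^\sigma(g,\psi)=w(s^\sigma+\cdot)\big|_{[3T-\tau,3T]}.$$
For fixed $T$, the solutions starting in $\mathcal N$ stay in a compact subinterval of $(0,1)$ up to time $(2L+4)T$. This holds because $\dot w\ge-1$ and $\frac{d}{dt}\ln(1+v)\le T/4$. Hence $\mathcal R^\sigma$ is continuous, and its range is relatively compact by the Arzelà–Ascoli theorem.

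Suppose that $g'=G^\sigma\in J_A$. For large $T$ we then have $s^\sigma=s_n$. We check that $\psi'=\mathcal R^\sigma-W_{g'}$ satisfies Eq. (B1), measuring time from the closing graze.

- In both B and D, the preceding arrival is at slow time $-1+O(\delta)<3-\theta$. Hence Eq. (A5) applies back to the left end of the history.
- By Eq. (A5), $\psi'=o(1)$ on $[-\sqrt T,R]$, and $\psi'=O(T^{-1/3})$ on $[-\sqrt T,-\frac13\ln T]$. The same estimates give $\psi'\ge-o(1)$ for $t\le-\sqrt T$ and on $[R,\ln T]$.
- On $[\ln T,3T]$, $w$ exceeds a positive multiple of $T$, whereas $W_{g'}=O(\sqrt T)$.
- The jobs $1,U,1,U$ all arrive before slow time $3$, in one busy period. Thus $\psi'\le(2K+o(1))T$ everywhere, and $\psi'(3T)=(2K-3+o(1))T$.

For large $T$, the ball of radius $\frac12T^{-1/4}$ about $\psi'$ therefore lies in $\mathcal B$.

Now fix such a $T$ and perturb $(a,b,c,d,q,\mu)$. By Gronwall's inequality, a sufficiently small perturbation changes $w$ by less than $\frac14T^{-1/4}$ up to time $(2L+4)T$, uniformly on $\mathcal N$. We keep the functions $G^\sigma$ and $s^\sigma$ of the unperturbed equation, but compute $\mathcal R^\sigma$ from the perturbed one. It is still continuous with relatively compact range, and
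$$G^\sigma\in J_A\quad\Longrightarrow\quad\mathcal R^\sigma-W_{G^\sigma}\in\mathcal B.\tag{B3}$$

### 4. Joining the cycles

Let $\pi_J$ be the nearest-point projection of $\mathbb R$ onto $J_A$. A nonempty closed convex subset of a Banach space is a retract of that space [19], so there is also a continuous retraction $\pi_{\mathcal B}$ onto $\mathcal B$. Given $(\sigma_j)$, define a map of $\mathcal N^{\mathbb Z}$ into itself by
$$\begin{aligned}g_j^{\rm new}&=\pi_J\big[g_j-\lambda_{\sigma_j}\big(G^{\sigma_j}(g_j,\psi_j)-g_{j+1}\big)\big],\\ \psi_{j+1}^{\rm new}&=\pi_{\mathcal B}\big[\mathcal R^{\sigma_j}(g_j,\psi_j)-W_{g_{j+1}}\big].\end{aligned}$$
In the product topology, this is a continuous self-map of a closed convex set, with relatively compact range. It has a fixed point by the Schauder–Tychonoff theorem.

At a fixed point, $g_j$ is not an endpoint of $J_A$, since the values of $G^{\sigma_j}$ on the two faces would move it inward. Therefore $G^{\sigma_j}(g_j,\psi_j)=g_{j+1}$. By Eq. (B3), the retraction $\pi_{\mathcal B}$ acts as the identity, and so
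$$\mathcal R^{\sigma_j}(g_j,\psi_j)=W_{g_{j+1}}+\psi_{j+1}.$$

The pieces join into an entire solution, with $t_{j+1}-t_j=s^{\sigma_j}(g_j,\psi_j)$. The estimates of Theorem 3(a) follow from Step 2 and the lemma, because $\delta\ll\varepsilon$. For a sequence of period $p$, the same argument with indices modulo $p$ gives a periodic solution.

All these solutions stay in one compact subinterval of $(0,1)$ and have uniformly bounded derivatives. The closure $\mathcal A$ of their histories is therefore compact and invariant. This proves Theorem 3(a).

## Appendix C: Entropy and Mean Cooperation

We may assume $\varepsilon<(\theta-2K)/20$. Let $x$ and $x'$ be two solutions from part (a), with $t_0=t_0'=0$. We show that their symbols agree for as long as $|x-x'|<1/2$.

Suppose $|t_j-t_j'|\le4\varepsilon T$. Both cycles switch from busy to idle at slow time $2K$, and this forces $|t_j-t_j'|<2\varepsilon T$. Stage C is idle on $(2K+1,\theta+1)$, where stage B is busy. Comparing the solutions at the middle of this interval gives $\sigma_j=\sigma_j'$. Then $|t_{j+1}-t_{j+1}'|\le4\varepsilon T$, and the argument repeats.

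The number of words in $\{1,2\}$ whose entries sum to $n$ is a Fibonacci number, which grows like $[(1+\sqrt5)/2]^n$. Repeat each word periodically, and take a corresponding periodic solution. Any two of these solutions differ by at least $1/2$ at some time in $[0,n(L+\varepsilon)T+T]$. This gives the entropy bound. A finite union of periodic orbits has zero entropy, so these solutions lie on infinitely many distinct orbits. This proves (b).

Finally, part (a) gives
$$t_{j+1}-t_j=[\sigma_jL+O(\varepsilon)]\,T,\qquad\int_{t_j}^{t_{j+1}}x\,dt=[\sigma_j(3\theta-4K)+O(\varepsilon)]\,T,$$
with absolute constants in the error terms. Summing over $j$ shows that every limit point of the time average is $\bar x+O(\varepsilon)$. Carrying out the construction with a suitably smaller $\varepsilon$ proves (c). ∎
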